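# Invariant subspaces of Δ-Hermitian and Hamiltonian matrices under nongeneric structured perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an analytic, structure preserving perturbation of a $\Delta$-Hermitian or Hamiltonian matrix, and the eigenvalues that leave a given eigenvalue at the rate $t^{a/\rho}$, with $a,\rho$ coprime. A structured normal form for their invariant subspace is derived without any genericity assumption. Its Gram matrix splits into blocks of exact orders $t^{k/\rho}$. We prove attainable lower and upper bounds for $k$, and we compute the blocks by finite linear algebra. This extends Xu's perturbation theorems to the case he left open.

## 1 Introduction

Invariant subspaces of Hamiltonian matrices yield the solutions of algebraic Riccati equations, and the motion of their imaginary eigenvalues decides questions of stability and passivity [2, 12]. These problems belong to the theory of $\Delta$-Hermitian matrices, that is, matrices $C$ with $\Delta C=C^*\Delta$, where $\Delta$ is Hermitian and invertible. A basis $U$ of an invariant subspace then has a Gram matrix $U^*\Delta U$. Its size measures sensitivity, and its inertia restricts how eigenvalues can leave the real axis.

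Building on [10, 13, 17], Xu [18] described such bases for $C+tD$ near a defective eigenvalue. He assumes that certain matrices $W_1,\dots,W_m$, defined in (2) below, are all invertible. The Jordan blocks of size $\rho$ then produce eigenvalues that move at the rate $t^{1/\rho}$, and the Gram matrix is $t^{1-1/\rho}$ times a constant matrix. The extension to singular $W_j$ is left open in [18]. Nongeneric eigenvalue asymptotics without an inner product are studied in [1, 6, 11, 13]. Signs under definite or semidefinite perturbations are treated in [2, 4, 9, 12]. For a single Jordan block, the decay of the product of left and right eigenvectors is determined in [14, 19].

In this paper we remove the assumption on the $W_j$. Let $C(t)$ be analytic and $\Delta$-Hermitian, with any Jordan structure at $t=0$. Consider the eigenvalues that leave a real eigenvalue $\alpha$ at the rate $t^q$, where $q=a/\rho>0$ is in lowest terms. Our main result, Theorem 8, gives a basis $U$ of their invariant subspace, normalized by an observability condition, such that
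$$
C(t)U=U(\alpha I+t^q\widetilde\Theta),\qquad U^*\Delta U=\operatorname{diag}_k\big(t^{k/\rho}\Gamma_k\big),\qquad 1-\frac1\rho\le\frac k\rho\le 1-q+\delta .
$$
Here $\widetilde\Theta(0)$ is block triangular with block companion matrices on its diagonal, and the $\Gamma_k$ are constant and invertible. The number $\delta\ge0$ measures the distance of the Newton polygon from the generic one. Theorem 7 is the counterpart for nonreal eigenvalues. We also prove the following.

- The exponents, the blocks and $U(0)$ are obtained by finite linear algebra (Theorem 11).
- For $q=1/\rho$, the single Gram order $t^{1-1/\rho}$ and closed formulas as in [18] hold as soon as one explicit pencil is regular. For a single Jordan block the upper bound is attained (Theorem 12).
- For a real eigenvalue and $0<q<1$, every list of blocks allowed by the normal form occurs for some $\Delta$ and some linear family $C+tD$ (Theorem 13).

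Several tools are classical. The diagonal scaling goes back to [10, 13]. The splitting of the Gram matrix is the Jordan splitting of a Hermitian lattice [5]. The lower bound is a quantitative form of Butler's theorem on poles of eigenprojections [8, Ch. II, Thm. 1.9], and its proof adapts the trace computation of the different [15, Ch. III]. The subspace iteration in Section 3.3 is a two-sided Wong sequence [16].

Section 2 contains the results that need no inner product. Section 3 treats $\Delta$-Hermitian matrices, Section 4 treats Hamiltonian matrices, and Section 5 concludes.

Throughout, $\imath=\sqrt{-1}$ and $t>0$ is small. A signature matrix is diagonal with entries $\pm1$. We write $\mathcal O$ for the ring of convergent power series in $z$ and $\mathcal K$ for its field of fractions. For a matrix $X$ over $\mathcal K$, the notation $X=O(z^k)$ means that $z^{-k}X$ is analytic at $0$. The matrix $X^*$ is formed coefficientwise, so it is the usual adjoint when $z$ is real.

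## 2 Preliminaries

For square matrices $S,\Sigma$ of equal size, define the $\rho\times\rho$ block matrix
$$
\Theta_\rho(S)=\begin{bmatrix}0&I&&\\&\ddots&\ddots&\\&&0&I\\S&&&0\end{bmatrix},\qquad \Theta_1(S)=S .
$$
Let $\Gamma_\rho(\Sigma)$ have $\rho$ blocks $\Sigma$ on its block antidiagonal and zeros elsewhere. Then
$$
\Theta_\rho(S)^\rho=\operatorname{diag}(S,\dots,S),\qquad \Gamma_\rho(\Sigma)\Theta_\rho(S)=\operatorname{diag}(\Sigma S,\Gamma_{\rho-1}(\Sigma)),\tag{1}
$$
and the $(1,\rho)$ block of $(\mu I-\Theta_\rho(S))^{-1}$ is $(\mu^\rho I-S)^{-1}$.

Let $C(t)=C+tD+O(t^2)$ be an $n\times n$ analytic matrix function. Suppose the eigenvalue $\lambda$ of $C$ has $s_j$ Jordan blocks of size $j$, for $j\le m$, with $s_m>0$. Choose Jordan chains $V_j=[V_{j1},\dots,V_{jj}]$, with $V_{ji}\in\mathbb C^{n\times s_j}$ and
$$
(C-\lambda I)V_{j1}=0,\qquad (C-\lambda I)V_{j,i+1}=V_{ji}.
$$
Complete them by a basis $V_C$ of the complementary invariant subspace. Let $Y_j^*$ be the block row of $[V_1,\dots,V_m,V_C]^{-1}$ dual to $V_{jj}$, and set
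$$
E_j=[V_{j1},\dots,V_{m1}],\qquad \widehat Y_j=[Y_j,\dots,Y_m],\qquad W_j=\widehat Y_j^*DE_j .\tag{2}
$$

The eigenvalues of $C(t)$ are Puiseux series. An eigenvalue $\lambda+\mu t^q+o(t^q)$ with $\mu\ne0$ has *order* $q$ and *leading coefficient* $\mu$. An eigenvalue identically equal to $\lambda$ has order $\infty$. Let $q_1,\dots,q_n\in[0,\infty]$ be the orders of all the eigenvalues.

From now on we fix an order $q=a/\rho\in(0,\infty)$, with $a,\rho$ coprime. Suppose it occurs $d\ge1$ times, with leading coefficients $\mu_1,\dots,\mu_d$. Put
$$
t=z^\rho,\qquad A=C(t)-\lambda I,\qquad T=z^{-a}A,
$$
$$
\delta=\sum_{i=1}^n\min(q,q_i)-\sum_{j=1}^m s_j\min(1,jq),\qquad \kappa=\rho(1+\delta)-a.\tag{3}
$$
The first sum is read from the Newton polygon of $\det(\zeta I-A)$. The second is its value in Lidskii's generic case.

**Lemma 1.**

(a) *The number $\rho\delta$ is a nonnegative integer, and $q\ge1/m$. There is a nonzero polynomial $\chi$ whose nonzero roots are $\mu_1,\dots,\mu_d$, such that $z^\kappa(\mu I-T)^{-1}$ is jointly analytic near every point $(\mu,0)$ with $\chi(\mu)\ne0$. Denote its value at $z=0$ by $R(\mu)$.*

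(b) *Let $a=1$, and define*
$$
\Pi(\gamma)=\gamma\,\Xi-W_\rho,\qquad \Xi=\operatorname{diag}(I_{s_\rho},0).\tag{4}
$$
*Then $\delta=0$ if and only if $\det\Pi\not\equiv0$. In that case the $\mu_i$ are the nonzero roots of $\det\Pi(\mu^\rho)$, and $R(\mu)=E_\rho\Pi(\mu^\rho)^{-1}\widehat Y_\rho^*$.*

(c) *If $\lambda$ has a single Jordan block, then $R(\mu)=V_{m1}Y_m^*/\chi(\mu)$.*

*Proof.* Write $\zeta I-A$ in the basis $[V_1,\dots,V_m,V_C]$. Remove the block columns belonging to the $V_{j1}$ and the block rows belonging to the $V_{jj}$. At $(\zeta,t)=(0,0)$ the remaining matrix is invertible, and the removed rows and columns vanish. Let $F(\zeta,t)$ be the Schur complement of the remaining matrix. Block inversion gives
$$
(\zeta I-A)^{-1}=\mathcal E F^{-1}\mathcal Y+\mathcal R,\qquad \det(\zeta I-A)=u\det F.\tag{5}
$$
Here $\mathcal E,\mathcal Y,\mathcal R,u$ are analytic at the origin, where $\mathcal E=E_1$, $\mathcal Y=\widehat Y_1^*$ and $u\neq0$.

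Solving along the chains gives $F(\zeta,0)=\operatorname{diag}_j(\zeta^jI_{s_j})$. Since the removed rows and columns vanish at the origin, $\partial_tF(0,0)=-W_1$. Hence
$$
F=\operatorname{diag}_j(\zeta^jI_{s_j})-t\big(W_1+O(|\zeta|+|t|)\big),
$$
and therefore
$$
F(z^a\mu,z^\rho)=\operatorname{diag}_j\big(z^{\min(\rho,ja)}I_{s_j}\big)\,\widehat F(\mu,z)
$$
with $\widehat F$ analytic. Factoring $\det(z^a\mu I-A)$ over the eigenvalues gives
$$
\det\widehat F=z^{\rho\delta}(\chi(\mu)+O(z)),
$$
with $\chi$ as stated. So $\rho\delta$ is a nonnegative integer. If $mq<1$, then $\widehat F(\mu,0)=\operatorname{diag}_j(\mu^jI_{s_j})$, which contradicts $d\ge1$.

By Cramer's rule, $z^{\rho(1+\delta)}F^{-1}$ is analytic where $\chi(\mu)\ne0$. Since
$$
z^\kappa(\mu I-T)^{-1}=z^{\rho(1+\delta)}(z^a\mu I-A)^{-1},
$$
part (a) follows from (5).

For $a=1$,
$$
\widehat F(\mu,0)=\begin{bmatrix}\operatorname{diag}_{j<\rho}(\mu^jI_{s_j})&0\\ *&\Pi(\mu^\rho)\end{bmatrix}.
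$$
So $\delta=0$ exactly when $\det\Pi\not\equiv0$. In that case $z^\rho F^{-1}\to\operatorname{diag}(0,\Pi(\mu^\rho)^{-1})$, which proves (b).

In (c), $F$ is the scalar $z^{\rho(1+\delta)}(\chi(\mu)+O(z))$, and (5) gives the formula. ∎

Choose circles $\mathcal C_0,\mathcal C_1$ centered at $0$ that bound an annulus containing all the $\mu_i$, with $\mathcal C_0$ the inner one. For small $z\neq0$, let $P_0$, $P$, $P_\infty$ be the spectral projectors of $T$ for the inner disc, the annulus and the exterior. They correspond to the orders $>q$, $=q$ and $<q$. Let $P_\mu$ be the part of $P$ for the eigenvalues of $T$ that tend to $\mu$. Negative powers of $T$ are taken on the range of the adjacent projector.

**Lemma 2.** *The matrices $T^jP_0$, $T^jP$ $(j\ge0)$ and $T^{-j}P_\infty$ $(j\geq1)$ are $O(z^{-\kappa})$. The orders in $z$ of $T^jP_0$ and $T^{-j}P_\infty$ tend to infinity with $j$.*

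*Proof.* The three matrices are $1/(2\pi\imath)$ times
$$
\oint_{\mathcal C_0}\mu^j(\mu I-T)^{-1}d\mu,\qquad \oint_{\mathcal C_1-\mathcal C_0}\mu^j(\mu I-T)^{-1}d\mu,\qquad -\oint_{\mathcal C_1}\mu^{-j}(\mu I-T)^{-1}d\mu .
$$
Lemma 1(a) gives the first claim. All eigenvalues of $TP_0$ and of $T^{-1}P_\infty$ tend to zero. So the nonleading coefficients of their characteristic polynomials are $O(z)$, and the Cayley–Hamilton theorem gives the second claim. ∎

We call an analytic $n\times d$ matrix $U$ a *normalized basis* if it satisfies two conditions:

- $TU=U\widetilde\Theta$, with $\widetilde\Theta$ analytic and $\widetilde\Theta(0)$ invertible;
- the pair $(U(0),\widetilde\Theta(0))$ is observable, that is, the matrix obtained by stacking $U(0)\widetilde\Theta(0)^j$, $0\le j<d$, has rank $d$.

The leading terms of the bases in [18] satisfy these conditions. Define the $\mathcal O$-module
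$$
\mathcal L=\{x\in P\mathcal K^n:\ T^jx\in\mathcal O^n\text{ for all }j\ge0\}.
$$

**Lemma 3.**

(a) *$\mathcal L$ is free of rank $d$, and $T\mathcal L=\mathcal L$ and $P_\mu\mathcal L\subseteq\mathcal L$. The normalized bases are exactly the $\mathcal O$-bases of $\mathcal L$.*

(b) *Every normalized basis has the form*
$$
U=\sum_{j=1}^m\sum_{i=1}^jV_{ji}X_j\,(t^q\widetilde\Theta)^{i-1}+O(t),\qquad X_j(t^q\widetilde\Theta)^j=t\big(Y_j^*DU(0)+O(z)\big),\tag{6}
$$
*with $X_j$ analytic. In particular, $X_j=O(t^{1-jq})$ when $jq<1$.*

*Proof.* (a) By Lemma 2, $z^\kappa P\mathcal O^n\subseteq\mathcal L\subseteq\mathcal O^n$. Since $\mathcal O$ is a principal ideal domain, $\mathcal L$ is free of rank $d$.

Let $U$ be a basis of $\mathcal L$. Then $TU=U\widetilde\Theta$ with $\widetilde\Theta$ analytic, and the eigenvalues of $\widetilde\Theta(0)$ are the $\mu_i$. So $\widetilde\Theta(0)$ is invertible and $T\mathcal L=\mathcal L$. The spectral projector of $\widetilde\Theta$ for the eigenvalues near $\mu$ is analytic, so $P_\mu\mathcal L\subseteq\mathcal L$. If a constant vector $v$ satisfies $U(0)\widetilde\Theta(0)^jv=0$ for all $j$, then $Uv/z\in\mathcal L$, which forces $v=0$. Thus $U$ is normalized.

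Conversely, let $U$ be normalized. The matrix obtained by stacking $T^jU=U\widetilde\Theta^j$, $0\le j<d$, has an analytic left inverse. Hence $U$ has rank $d$ over $\mathcal K$, and its range is $P\mathcal K^n$ because $\widetilde\Theta(0)$ is invertible. The same left inverse shows that $Uv\in\mathcal L$ if and only if $v\in\mathcal O^d$.

(b) Write $U=\sum V_{ji}X_{ji}+V_CX_C$ and $\Lambda=t^q\widetilde\Theta$. The block rows of $AU=U\Lambda$ give
$$
X_{j,i+1}=X_{ji}\Lambda+O(t)\quad(i<j),\qquad X_{jj}\Lambda=t\big(Y_j^*DU(0)+O(z)\big).
$$
They also give $X_C=O(t)$, since $C-\lambda I$ is invertible on the range of $V_C$. Take $X_j=X_{j1}$. ∎

We will use the following known facts.

**Proposition 4.**

(a) [3] *If $C$ is $\Delta$-Hermitian and $\lambda$ is real, the chains can be chosen so that $V_i^*\Delta V_j=0$ for $i\ne j$ and $V_j^*\Delta V_j=\Gamma_j(\Sigma_j^{(0)})$, with signature matrices $\Sigma_j^{(0)}$. Then $Y_j=\Delta V_{j1}\Sigma_j^{(0)}$.*

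(b) [7] *Suppose $L_1\Theta_1^jB_1=L_2\Theta_2^jB_2$ for all $j\ge0$, where $\Theta_1,\Theta_2$ have equal size and the first triple is observable and controllable. Then $L_2=L_1Z$, $\Theta_2=Z^{-1}\Theta_1Z$ and $B_2=Z^{-1}B_1$ for some invertible $Z$. Also, if a scalar rational function $f$ has $d$ poles inside a contour, counted with multiplicity, then the infinite Hankel matrix $[\oint\mu^{i+j}f(\mu)\,d\mu]$ has rank $d$.*

(c) (Rellich; [8, Ch. II, §6]) *An analytic Hermitian matrix function of a real variable has, locally, analytic eigenvalues and analytic orthonormal eigenvectors.*

## 3 Perturbed invariant subspaces of Δ-Hermitian matrices

In this section $C(t)$ is analytic and is $\Delta$-Hermitian for real $t$. Nothing is assumed about the $W_j$.

The eigenvalue $\bar\lambda$ has the same Jordan structure and the same orders as $\lambda$, with conjugate leading coefficients. We mark the corresponding objects with a subscript $c$. Then
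$$
\Delta T=T_c^*\Delta,\qquad \Delta P=P_c^*\Delta,\qquad \Delta P_\mu=P_{c,\bar\mu}^*\Delta .
$$
For real $\lambda$ the two families of objects coincide, and we always take $U_c=U$.

Let $\eta=e^{2\pi\imath/\rho}$ and $(\sigma x)(z)=x(\eta z)$. From $T(\eta z)=\eta^{-a}T(z)$ we obtain
$$
P(\eta z)=P(z),\qquad P_\mu(\eta z)=P_{\eta^a\mu}(z),\qquad \sigma\mathcal L=\mathcal L,\qquad \sigma T=\eta^{-a}T\sigma.\tag{7}
$$

**Lemma 5.** *For normalized bases $U,U_c$, the matrix $G=U_c^*\Delta U$ is invertible over $\mathcal K$, and*
$$
G=O(z^{\rho-1}),\qquad G^{-1}=O(z^{-\kappa}).
$$

*Proof.* Suppose $Gv=0$ and put $x=Uv$. Then $y^*\Delta x=(P_cy)^*\Delta x=0$ for all $y\in\mathcal K^n$, so $x=0$. Hence $G$ is invertible. The matrix $UG^{-1}U_c^*\Delta$ is the identity on the range of $P$ and vanishes on its kernel, so it equals $P$. Consequently
$$
T^{i+j}P\Delta^{-1}=U\widetilde\Theta^{\,i}\,G^{-1}\,(U_c\widetilde\Theta_c^{\,j})^*,\qquad i,j\ge0.\tag{8}
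$$
The left side is $O(z^{-\kappa})$ by Lemma 2. Stack these identities for $0\le i,j<d$ and use the analytic left inverses given by observability. This yields $G^{-1}=O(z^{-\kappa})$.

For the other bound, it suffices to show $y^*\Delta x=O(z^{\rho-1})$ for $x\in P_\mu\mathcal L$ and $y\in\mathcal L_c$. Put
$$
u=z^{1-\rho}x,\qquad w=\sum_{i=0}^{\rho-1}\sigma^iu .
$$
The series $w$ contains only powers of $z$ divisible by $\rho$, and its order exceeds $-\rho$. Thus $w$ is analytic.

By (7), $\sigma^iu$ lies in the range of $P_{\eta^{ai}\mu}$. The numbers $\eta^{ai}\mu$, $0\le i<\rho$, are distinct because $\gcd(a,\rho)=1$. Therefore $P_\mu w=u$, and
$$
z^{1-\rho}\,y^*\Delta x=y^*\Delta P_\mu w=(P_{c,\bar\mu}\,y)^*\Delta w .
$$
The right side is analytic by Lemma 3(a). ∎

For $k\ge0$ define
$$
\mathcal L_k=\{x\in\mathcal L:\ y^*\Delta x=O(z^k)\text{ for all }y\in\mathcal L_c\},
$$
and define $\mathcal L_{c,k}$ symmetrically. For $x\in\mathcal L_k$ and $y\in\mathcal L_{c,k}$, let $h_k(x,y)$ be the coefficient of $z^k$ in $y^*\Delta x$. Let $\mathcal G_k$ and $\mathcal G_{c,k}$ be the quotients of $\mathcal L_k$ and $\mathcal L_{c,k}$ by the null spaces of $h_k$. We call $\mathcal G_k$ the $k$th *layer*. It does not depend on any choice of basis, and $T$ acts on it.

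**Lemma 6.**

(a) *There are normalized bases with*
$$
G=\operatorname{diag}_{k\in\mathcal I}(z^k\Delta_k),\qquad \mathcal I\subseteq\{\rho-1,\dots,\kappa\},\tag{9}
$$
*where $k$ increases along the diagonal and the $\Delta_k$ are constant and invertible.*

(b) *For any such bases, $\widetilde\Theta(0)$ and $\widetilde\Theta_c(0)$ are block lower triangular, and $\mathcal G_k=0$ for $k\notin\mathcal I$. For $k\in\mathcal I$, the $k$th block columns of $U$ and $U_c$ are bases of $\mathcal G_k$ and $\mathcal G_{c,k}$. In these bases $h_k$ and $T$ have the matrices $\Delta_k$ and $\widetilde\Theta_{kk}(0)$.*

(c) *The layers split as $\mathcal G_k=\bigoplus_{\ell\bmod\rho}\mathcal G_k^{(\ell)}$, and likewise for $\mathcal G_{c,k}$. The form $h_k$ vanishes on $\mathcal G_k^{(\ell)}\times\mathcal G_{c,k}^{(\ell')}$ unless $\ell+\ell'\equiv k\pmod\rho$. The map $T$ takes $\mathcal G_k^{(\ell)}$ onto $\mathcal G_k^{(\ell-a)}$. If $X$ is a basis of one summand and $T^\rho X=XS$, then*
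$$
[T^{\rho-1}X,\dots,TX,X]\tag{10}
$$
*is a basis of $\mathcal G_k$ in which $T$ has the matrix $\Theta_\rho(S)$.*

*Proof.* (a) For nonreal $\lambda$, use the Smith form of $G$ over $\mathcal O$.

For real $\lambda$, let $k$ be the lowest order occurring in $G=G^*$. A constant congruence brings the coefficient of $z^k$ to $\operatorname{diag}(\Delta_k,0)$, with $\Delta_k$ invertible. Symmetric block elimination then gives $\operatorname{diag}(z^k\Delta_kK,\,O(z^{k+1}))$, where $K=I+O(z)$ and $K^*\Delta_k=\Delta_kK$. Congruence by the binomial series $K^{-1/2}$ turns $\Delta_kK$ into $\Delta_k$. Continue with the second block.

In both cases, Lemma 5 gives the range of $k$.

(b) The identity $G\widetilde\Theta=\widetilde\Theta_c^*G$ reads
$$
z^i\Delta_i\widetilde\Theta_{ij}=z^j(\widetilde\Theta_{c,ji})^*\Delta_j .
$$
So the upper blocks of both matrices vanish at $z=0$.

For $v\in\mathcal O^d$ partitioned as in (9), $Uv\in\mathcal L_k$ if and only if $v_i=O(z^{k-i})$ for all $i<k$. The same holds for $U_cw\in\mathcal L_{c,k}$. For such vectors,
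$$
h_k(Uv,U_cw)=w_k(0)^*\Delta_kv_k(0),\qquad (\widetilde\Theta v)_k(0)=\widetilde\Theta_{kk}(0)v_k(0).
$$
If $k\notin\mathcal I$, the form is zero. This proves (b).

(c) The function $(\sigma^{-1}y)^*\Delta(\sigma x)$ is $y^*\Delta x$ evaluated at $\eta z$. So $\sigma$ acts on the layers, and $h_k(\sigma x,\sigma^{-1}y)=\eta^kh_k(x,y)$. Since $\sigma^\rho$ is the identity, each layer is the direct sum of the eigenspaces of $\sigma$. Let $\mathcal G_k^{(\ell)}$ be the one for $\eta^\ell$. The statement about $h_k$ follows, and (7) gives the statement about $T$. Because $\gcd(a,\rho)=1$, the map $T$ permutes the $\rho$ summands cyclically. This gives the basis (10). ∎

### 3.1 Nonreal eigenvalue case

**Theorem 7.** *Let $\lambda$ be nonreal. There are a set $\mathcal I\subseteq\{\rho-1,\dots,\kappa\}$, invertible matrices $S_k\in\mathbb C^{r_k\times r_k}$, $k\in\mathcal I$, with $\rho\sum r_k=d$, and normalized bases $U,U_c$ with the following properties.*

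(a) *The leading coefficients $\mu_1,\dots,\mu_d$ are the $\rho$th roots of the eigenvalues of the $S_k$.*

(b) *$U$ has the expansion (6), $U_c$ has the corresponding expansion at $\bar\lambda$, and*
$$
C(t)U=U(\lambda I+t^q\widetilde\Theta),\qquad C(t)U_c=U_c(\bar\lambda I+t^q\widetilde\Theta_c),
$$
$$
U^*\Delta U=U_c^*\Delta U_c=0,\qquad U_c^*\Delta U=\operatorname{diag}_{k\in\mathcal I}\big(t^{k/\rho}I_{\rho r_k}\big).
$$
*The matrices $\widetilde\Theta(0)$ and $\widetilde\Theta_c(0)$ are block lower triangular, with diagonal blocks $\Theta_\rho(S_k)$ and $\Theta_\rho(S_k)^*$, respectively.*

(c) *The set $\mathcal I$ and the similarity classes of the $S_k$ are the same for all such bases.*

*Proof.* Start from (9). A constant change of basis in the $k$th block column of $U$ makes it represent the basis (10). A constant change in the $k$th block column of $U_c$ then gives $\Delta_k=I$. The diagonal blocks of $\widetilde\Theta_c(0)$ follow from $G\widetilde\Theta=\widetilde\Theta_c^*G$.

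The matrix $\lambda I+t^q\widetilde\Theta$ and its adjoint have disjoint spectra, so $U^*\Delta U=0$. Likewise $U_c^*\Delta U_c=0$. Part (a) follows from the triangular form. Part (c) follows from Lemma 6(b) and (1). ∎

### 3.2 Real eigenvalue case

Put $\epsilon_k=1$ if $\rho$ and $k$ are both even, and $\epsilon_k=0$ otherwise.

**Theorem 8.** *Let $\lambda=\alpha$ be real. There are a set $\mathcal I\subseteq\{\rho-1,\dots,\kappa\}$, signature matrices $\Sigma_k$ and invertible $\Sigma_k$-Hermitian matrices $S_k$ of sizes $r_k$, $k\in\mathcal I$, with $\rho\sum r_k=d$, and a normalized basis $U$ with the following properties.*

(a) *The leading coefficients $\mu_1,\dots,\mu_d$ are the $\rho$th roots of the eigenvalues of the $S_k$.*

(b) *$U$ has the expansion (6), and*
$$
C(t)U=U(\alpha I+t^q\widetilde\Theta),\qquad U^*\Delta U=\operatorname{diag}_{k\in\mathcal I}\big(t^{k/\rho}\Gamma_k\big),\qquad \Gamma_k:=\Gamma_\rho(\Sigma_k)\,\Theta_\rho(S_k)^{\epsilon_k}.
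$$
*The matrix $\widetilde\Theta(0)$ is block lower triangular, with diagonal blocks $\Theta_\rho(S_k)$.*

(c) *The set $\mathcal I$ and the congruence classes of the Hermitian pencils $\Gamma_k(\mu I-\Theta_\rho(S_k))$ are the same for all such bases.*

*Proof.* Start from (9), fix $k\in\mathcal I$, and write $\epsilon=\epsilon_k$. Choose $\ell$ with
$$
2\ell+a(1+\epsilon)\equiv k\pmod\rho .
$$
This is possible for odd $\rho$, since $2$ is then invertible modulo $\rho$. For even $\rho$ it is possible because $a$ is odd and $1+\epsilon\equiv k\pmod2$.

Let $X$ be a basis of $\mathcal G_k^{(\ell)}$, with $T^\rho X=XS$. Let $N_j$ be the matrix of the form $h_k(T^jx,y)$ on $\mathcal G_k^{(\ell)}$ in this basis. Each $N_j$ is Hermitian, and $N_{j+\rho}=N_jS$. By Lemma 6(c), $N_j=0$ unless $2\ell-aj\equiv k$, that is, unless $j\equiv-1-\epsilon\pmod\rho$.

In the basis (10), the $(i,j)$ block of the matrix of $h_k$ is $N_{2\rho-i-j}$. By (1), this matrix is
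$$
\Gamma_\rho(N)\Theta_\rho(S)^\epsilon,\qquad N=N_{\rho-1-\epsilon}.
$$
Since $h_k$ is nondegenerate on $\mathcal G_k$, the matrix $N$ is invertible. We may therefore choose $X$ so that $N$ is a signature matrix $\Sigma_k$. With $S_k=S$, the matrix $\Sigma_kS_k=N_{2\rho-1-\epsilon}$ is Hermitian.

A constant change of basis in the $k$th block column of $U$ realizes the basis (10). Doing this for every $k$ proves (b), and (a) follows. Part (c) is Lemma 6(b). ∎

We next pass to smaller subspaces. Let $\mathcal S$ be a nonempty set of leading coefficients that is closed under conjugation. Let $F_k$ be a basis matrix, possibly void, of the spectral subspace of $\Theta_\rho(S_k)$ for $\mathcal S$. Write $\Theta_\rho(S_k)F_k=F_k\Omega_k$.

**Theorem 9.** *In the setting of Theorem 8, there is an analytic $\widetilde F$, with $\widetilde F(0)$ of full column rank, such that $U_{\mathcal S}=U\widetilde F$ satisfies*
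$$
C(t)U_{\mathcal S}=U_{\mathcal S}(\alpha I+t^q\widetilde\Omega),\qquad U_{\mathcal S}^*\Delta U_{\mathcal S}=\operatorname{diag}_k\big(t^{k/\rho}F_k^*\Gamma_kF_k\big).
$$
*Here $\widetilde\Omega$ is analytic, and $\widetilde\Omega(0)$ is block lower triangular with diagonal blocks $\Omega_k$.*

*Proof.* Let $P_{\mathcal S}=\sum_{\mu\in\mathcal S}P_\mu$. By Lemma 3(a),
$$
\mathcal L=P_{\mathcal S}\mathcal L\oplus(P-P_{\mathcal S})\mathcal L .
$$
The summands are $T$-invariant and $\Delta$-orthogonal. Apply the elimination of Lemma 6(a) to each of them. After reordering, the two bases together form a normalized basis satisfying (9).

By Lemma 6(b), each $\mathcal G_k$ splits accordingly into two $T$-invariant subspaces, with spectra inside and outside $\mathcal S$. The first is the range of $F_k$. Constant changes of basis within the block columns of the basis of $P_{\mathcal S}\mathcal L$ give $U_{\mathcal S}$. ∎

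**Corollary 10.** *In the setting of Theorem 8, let $\omega$ be a real leading coefficient, and take $\mathcal S=\{\omega\}$.*

(a) *Let $s$ be the sum of the signatures of the matrices $F_k^*\Gamma_kF_k$. At least $|s|$ of the eigenvalues $\alpha+\omega t^q+o(t^q)$ are real, counted with multiplicity. If these matrices are all positive definite, or all negative definite, then all these eigenvalues are real and semisimple.*

(b) *Suppose $\omega$ is a simple eigenvalue of $\widetilde\Theta(0)$, and $S_kv=\omega^\rho v$ with $v\ne0$. Then the corresponding eigenvalue of $C(t)$ is real. It has an analytic eigenvector $u$ with $u(0)\neq0$ and*
$$
u^*\Delta u=\operatorname{sign}\big(\omega^{\rho-1+\epsilon_k}\,v^*\Sigma_kv\big)\,t^{k/\rho}.
$$
*Its condition number has exact order $t^{-k/\rho}$.*

*Proof.* (a) The form $\Delta$ has signature $s$ on the range of $U_{\mathcal S}$, and signature zero on the spectral subspace of the nonreal eigenvalues. If the form is definite, the restriction of $C(t)$ is selfadjoint for a definite inner product.

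(b) Take $F_k=[v^T,\omega v^T,\dots,\omega^{\rho-1}v^T]^T$. Then $F_k^*\Gamma_kF_k=\rho\,\omega^{\rho-1+\epsilon_k}v^*\Sigma_kv$, and $u$ is a multiple of $U_{\mathcal S}$. Observability gives $u(0)\ne0$. A left eigenvector is $\Delta u$, which gives the condition number. ∎

**Remark 1.** Let $\rho$ be even in Corollary 10(b). The branches with leading coefficients $\pm\omega$ have opposite signs when $k$ is odd, as in the generic case. They have the same sign when $k$ is even. For example, take $\Delta=\Gamma_3(1)$ and
$$
C(t)=\begin{bmatrix}0&1&0\\t/2&0&1\\0&t/2&0\end{bmatrix},\qquad U=\begin{bmatrix}1&0\\0&t^{1/2}\\t/2&0\end{bmatrix}.
$$
Here $W_3=0$, $q=\delta=1/2$ and $\kappa=2$. One checks that $C(t)U=t^{1/2}U\Theta_2(1)$ and $U^*\Delta U=tI_2$.

### 3.3 Formulas for the leading terms

We treat both cases together, setting $\Gamma_k=I$ when $\lambda$ is nonreal. Put $\nu=2\kappa+a+1$. Multiplication by $A$ and by $z^a$ acts on $(\mathcal O/z^\nu\mathcal O)^n\cong\mathbb C^{n\nu}$ through constant block Toeplitz matrices. Starting from the whole space $\mathcal V_0$, define
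$$
\mathcal V_{i+1}=\{x\in\mathcal V_i:\ Ax\in z^a\mathcal V_i,\ z^ax\in A\mathcal V_i\}.
$$
After at most $n\nu$ steps this reaches the largest subspace $\mathcal V$ with $A\mathcal V=z^a\mathcal V$.

Let $X$ be a matrix polynomial of degree less than $\nu$ whose columns form a basis of $\mathcal V$ over $\mathbb C$. Define $X_c$ in the same way at $\bar\lambda$, with $X_c=X$ in the real case. Expand
$$
X_c^*\Delta X=\sum_{i\ge0}G_iz^i,\qquad X_c^*\Delta TX=\sum_{i\ge0}M_iz^i .
$$
Let $B_k$ and $B_{c,k}$ be basis matrices of $\bigcap_{i<k}\ker G_i$ and $\bigcap_{i<k}\ker G_i^*$, again taken equal in the real case.

**Theorem 11.**

(a) *For $0\le k\le\kappa$, the constant pencil*
$$
B_{c,k}^*(\mu G_k-M_k)B_k
$$
*is zero if $k\notin\mathcal I$. If $k\in\mathcal I$, it is strictly equivalent to $\Gamma_k(\mu I-\Theta_\rho(S_k))\oplus0$. In the real case the equivalence is a congruence.*

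(b) *The elimination of Lemma 6(a), applied to $X_c^*\Delta X$ modulo $z^{\kappa+1}$, yields matrix polynomials $Z,Z_c$ with $d$ columns, equal in the real case, such that*
$$
Z_c^*X_c^*\Delta XZ\equiv G':=\operatorname{diag}_{k\in\mathcal I}(z^k\Delta_k)\pmod{z^{\kappa+1}},
$$
*with $\Delta_k$ invertible of size $\rho r_k$. There are normalized bases with Gram matrix $G'$ and*
$$
U(0)=X(0)Z(0),\qquad U_c(0)=X_c(0)Z_c(0),\qquad \widetilde\Theta(0)=\big(G'^{-1}Z_c^*X_c^*\Delta TXZ\big)\big|_{z=0}.
$$

*Proof.* Below, $\equiv$ means congruence modulo $z^{\kappa+1}$. Since $A\mathcal L=z^a\mathcal L$, the truncation modulo $z^\nu$ of every element of $\mathcal L$ lies in $\mathcal V$. Conversely, we claim that every $x_0\in\mathcal V$, regarded as a polynomial, satisfies
$$
Px_0\in\mathcal L,\qquad Px_0\equiv x_0,\qquad TPx_0\equiv Tx_0.\tag{11}
$$

Because $A\mathcal V=z^a\mathcal V$, the vector $x_0$ belongs to a sequence $x_j\in\mathcal V$, $j\in\mathbb Z$, with
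$$
x_{j+1}=Tx_j+f_j,\qquad f_j=O(z^{2\kappa+1}).
$$
For every $l\ge1$,
$$
P_0x_j=T^lP_0x_{j-l}+\sum_{i=1}^lT^{i-1}P_0f_{j-i},\qquad P_\infty x_j=T^{-l}P_\infty x_{j+l}-\sum_{i=1}^lT^{-i}P_\infty f_{j+i-1}.
$$
Taking $l$ large and using Lemma 2 gives $P_0x_j\equiv P_\infty x_j\equiv0$. Hence, for $j\ge0$,
$$
T^jPx_0=Px_j-\sum_{i=1}^jT^{i-1}Pf_{j-i}\equiv x_j .
$$
Since $x_1\equiv Tx_0$, this proves (11). The same holds at $\bar\lambda$.

(a) By (11) and the statement on truncations, $PXv\in\mathcal L_k$ exactly when the constant vector $v$ lies in the range of $B_k$. These vectors represent all of $\mathcal G_k$. Indeed, $x\in\mathcal L_k$ and its truncation $x_0$ satisfy $Px_0\equiv x$. The same is true of $\mathcal G_{c,k}$. Moreover, for $v$ and $w$ in the ranges of $B_k$ and $B_{c,k}$,
$$
h_k(PXv,P_cX_cw)=w^*G_kv,\qquad h_k(TPXv,P_cX_cw)=w^*M_kv .
$$
So the pencil equals $L_c^*\Gamma_k(\mu I-\Theta_\rho(S_k))L$, where $L$ and $L_c$ have full row rank and are equal in the real case.

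(b) Take bases satisfying (9), and write $PX=UB$ with $B$ analytic. If $x_0$ is the truncation of a column $u$ of $U$, then $u-Px_0=P(u-x_0)\in z\mathcal L$. So $B(0)$ has full row rank, and the same holds for $B_c(0)$. Since $X_c^*\Delta X\equiv B_c^*GB$, its nonzero Smith invariants modulo $z^{\kappa+1}$ are those of $G$. The elimination therefore produces $Z$ and $Z_c$ as stated.

The matrices $PXZ$ and $P_cX_cZ_c$ have columns in $\mathcal L$ and $\mathcal L_c$. Their Gram matrix is $G'+O(z^{\kappa+1})=G'K$, with $K=I+O(z)$. Its determinant has the same order as $\det G$, so they are bases. Multiply $PXZ$ by $K^{-1}$ in the nonreal case, or by $K^{-1/2}$ in the real case. This makes the Gram matrix exactly $G'$ and changes no value at $z=0$. The formulas now follow from (11). ∎

In two situations there is only one layer. The first uses the pencil $\Pi$ in (4). If $\Pi$ is regular, its Weierstrass form provides $Q$, $Q_c$ and an invertible $S$ with
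$$
W_\rho Q=\Xi QS,\qquad Q_c^*W_\rho=SQ_c^*\Xi,\qquad Q_c^*\Xi Q=I,
$$
where $S$ carries all the finite nonzero eigenvalues of $\Pi$.

In the real case choose the chains as in Proposition 4(a), and put $\widehat\Sigma=\operatorname{diag}(\Sigma^{(0)}_\rho,\dots,\Sigma^{(0)}_m)$. Then
$$
\widehat\Sigma\,\Pi(\gamma)=\gamma\operatorname{diag}(\Sigma_\rho^{(0)},0)-E_\rho^*\Delta DE_\rho
$$
is a Hermitian pencil. We can therefore choose $Q$ so that $\Sigma:=Q^*\widehat\Sigma\,\Xi Q$ is a signature matrix, and take $Q_c=\widehat\Sigma Q\Sigma$. The matrix $S$ is then $\Sigma$-Hermitian.

**Theorem 12.**

(a) *Suppose $q=1/\rho$ and $\Pi$ is regular. Then $\mathcal I=\{\rho-1\}$, and $P$ is analytic in $t$. In Theorems 7 and 8 one can take*
$$
S_{\rho-1}=S,\qquad U(0)=[E_\rho Q,0,\dots,0].
$$
*In addition, one can take $U_c(0)=[0,\dots,0,\Delta^{-1}\widehat Y_\rho Q_c]$ in the nonreal case, and $\Sigma_{\rho-1}=\Sigma$ in the real case.*

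(b) *If $\lambda$ has a single Jordan block, then $\mathcal I=\{\kappa\}$ for every order $q$ that occurs.*

*Proof.* Let $G^\circ$ be the value of $z^\kappa G^{-1}$ at $z=0$. Its rank is $\dim\mathcal G_\kappa$. By (8) and Lemma 1(a),
$$
U(0)\widetilde\Theta(0)^i\,G^\circ\,\big(U_c(0)\widetilde\Theta_c(0)^j\big)^*=\frac1{2\pi\imath}\oint_{\mathcal C_1-\mathcal C_0}\mu^{i+j}R(\mu)\Delta^{-1}\,d\mu.\tag{12}
$$
By observability, the block Hankel matrix formed from (12) has the same rank as $G^\circ$. In case (b), that rank is $d$ by Lemma 1(c) and Proposition 4(b). This proves (b).

In case (a), Lemma 1(b) gives $\kappa=\rho-1$. So $\mathcal I=\{\rho-1\}$ and $G^\circ$ is invertible. The projector $P$ depends only on $z^\rho$ and is $O(z^{1-\rho})$, so it is analytic in $t$.

The difference $\Pi(\gamma)^{-1}-Q(\gamma I-S)^{-1}Q_c^*$ is a Laurent polynomial in $\gamma$. Hence the right side of (12) equals $U_0\Theta_\rho(S)^{i+j}U_{c0}^*$, where
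$$
U_0=[E_\rho Q,0,\dots,0],\qquad U_{c0}=[0,\dots,0,\Delta^{-1}\widehat Y_\rho Q_c].
$$
The matrix $\Theta_\rho(S)$ has size $d$ by Lemma 1(b). The triple $(U(0),\widetilde\Theta(0),G^\circ U_c(0)^*)$ is observable and controllable. By Proposition 4(b), after a constant change of $U$,
$$
U(0)=U_0,\qquad \widetilde\Theta(0)=\Theta_\rho(S),\qquad G^\circ U_c(0)^*=U_{c0}^*.
$$

In the nonreal case, change $U_c$ by a constant matrix so that $G^\circ=I$. In the real case, the last identity reads $G^\circ U_0^*=\Gamma_\rho(\Sigma)U_0^*$. Both $G^\circ$ and $\Gamma_\rho(\Sigma)$ solve $\Theta_\rho(S)Y=Y\Theta_\rho(S)^*$. Multiplying by powers of $\Theta_\rho(S)$ and using observability gives $G^\circ=\Gamma_\rho(\Sigma)$, and this matrix is its own inverse. ∎

**Remark 2.** Suppose $s_\rho>0$ and both $W_\rho$ and $W_{\rho+1}$ are invertible, the latter condition being void for $\rho=m$. Then $\Pi$ is regular, $S$ can be taken as the Schur complement of $W_{\rho+1}$ in $W_\rho$, and $\Sigma=\Sigma_\rho^{(0)}$. Theorem 12(a) and (6) then give the leading terms, the orders and the Gram matrices of [18, Theorems 5 and 8]. The other $W_j$ play no role.

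### 3.4 Sharpness of the normal form

**Theorem 13.** *Let finitely many quadruples $(q,k,S,\Sigma)$ be given, with distinct pairs $(q,k)$. In each of them, suppose that $q=a/\rho\in(0,1)$ is in lowest terms, $k\ge\rho-1$ is an integer, $\Sigma$ is a signature matrix, and $S$ is invertible and $\Sigma$-Hermitian. Then there are $\Delta$ and $\Delta$-Hermitian matrices $C,D$, with $C$ nilpotent, such that these quadruples are exactly the data of Theorem 8 for $C+tD$ at $\alpha=0$.*

*Proof.* By taking direct sums, it suffices to realize one quadruple with all other eigenvalues identically zero. Let $S$ be $r\times r$, and write $\Theta=\Theta_\rho(S)$ and $\mathbf e=[I_r,0,\dots,0]$. Thus $\mathbf e\Theta^\rho=S\mathbf e$.

Choose integers $v,w,h,l$ with
$$
\rho v+aw=1,\qquad wk+2h+\rho l=\rho-1+\epsilon_k .
$$
The second equation is solvable for odd $\rho$. For even $\rho$ it is solvable because $w$ is odd and $k\equiv1+\epsilon_k\pmod 2$.

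Put $\theta=(k+\rho)/2$. Let $c_i=1,\ \tfrac12,\ 0$ for $i<\theta$, $i=\theta$, $i>\theta$, respectively, and let $b_i=c_i-c_{i+a}$. With block indices $0,\dots,k$, define
$$
\Delta=\Gamma_{k+1}(\Sigma S^l),\qquad C_{i,i+a}=S^v,\qquad D_{i,i+a-\rho}=b_iS^{v+w},
$$
and let all other blocks of $C$ and $D$ be zero.

The numbers $b_i$ vanish outside $[\theta-a,\theta]$ and are symmetric about its midpoint. Hence $D$, like $C$, is $\Delta$-Hermitian. The nonzero blocks of $D$ have both indices in $[\theta-\rho,\theta]$, and the integers in this interval lie in $[0,k]$.

Let $U$ have the block rows $U_i=c_iz^i\,\mathbf e\,\Theta^{wi+h}$. If $b_i\ne0$, then $c_{i+a-\rho}=1$, because $a<\rho$. So the $i$th block row of $(C+tD)U$ is
$$
(c_{i+a}+b_i)\,z^{i+a}\,\mathbf e\,\Theta^{wi+h+1}=z^aU_i\Theta .
$$
The pair $(U(0),\Theta)$ is observable. Thus there are at least $\rho r$ eigenvalues of order $q$.

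The matrix $C+tD$ is block upper triangular with three diagonal blocks. The outer two are nilpotent, and the middle one is indexed by $[\theta-\rho,\theta]$. If $\theta$ is not an integer, the middle block has size $\rho r$. Otherwise it has size $(\rho+1)r$, and its first and last block columns are both supported in block row $\theta-a$, so its nullity is at least $r$. In both cases all the remaining eigenvalues are zero. Hence $U$ is a normalized basis.

Finally,
$$
U^*\Delta U=z^k\sum_ic_ic_{k-i}\,(\mathbf e\Theta^{wi+h})^*\,\Sigma\,\mathbf e\,\Theta^{w(k-i)+h+\rho l}.
$$
Since $S^*\Sigma=\Sigma S$, the matrix factor depends only on $i$ modulo $\rho$. The weights $c_ic_{k-i}$ sum to $1$ on each residue class, and $w$ is coprime to $\rho$. Therefore
$$
U^*\Delta U=z^k\sum_{j=0}^{\rho-1}(\mathbf e\Theta^j)^*\Sigma\,\mathbf e\,\Theta^{\rho-1-j+\epsilon_k}=z^k\,\Gamma_\rho(\Sigma)\Theta^{\epsilon_k}.
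$$
This is the required Gram matrix. ∎

## 4 Perturbed invariant subspaces of Hamiltonian matrices

Let $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Let $H(t)$ be analytic and Hamiltonian, so that $JH(t)$ is Hermitian for real $t$. Then $C(t)=-\imath H(t)$ is $\Delta$-Hermitian for $\Delta=-\imath J$. Let $\imath\lambda$ be an eigenvalue of $H(0)$. The order $q=a/\rho$ and all the other data refer to $C(t)$ at $\lambda$, so they can be computed by Theorems 11 and 12.

### 4.1 Nonimaginary eigenvalue case

**Theorem 14.** *Suppose $\imath\lambda$ is not purely imaginary. Let $U,U_c$ be as in Theorem 7, and put $G=\operatorname{diag}_{k\in\mathcal I}(t^{k/\rho}I_{\rho r_k})$. Then $\Phi=[U,\,-\imath U_c]$ satisfies*
$$
H(t)\Phi=\imath\,\Phi\begin{bmatrix}\lambda I+t^q\widetilde\Theta&0\\0&\bar\lambda I+t^q\widetilde\Theta_c\end{bmatrix},\qquad \Phi^*J\Phi=\begin{bmatrix}0&G\\-G&0\end{bmatrix}.
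$$

*Proof.* Substitute $H(t)=\imath C(t)$ and $J=\imath\Delta$ in Theorem 7. ∎

### 4.2 Purely imaginary eigenvalue case

**Theorem 15.** *Suppose $\lambda=\alpha$ is real. The basis $U$ of Theorem 8 satisfies*
$$
H(t)U=\imath\,U(\alpha I+t^q\widetilde\Theta),\qquad U^*JU=\imath\operatorname{diag}_{k\in\mathcal I}\big(t^{k/\rho}\Gamma_k\big).
$$
*For a real leading coefficient $\omega$, at least $|s|$ of the eigenvalues $\imath(\alpha+\omega t^q)+o(t^q)$ are purely imaginary, where $s$ is defined in Corollary 10(a). If $\omega$ is simple, the structure inertia index, that is, the sign of $-\imath u^*Ju$ on an eigenvector $u$, is given by Corollary 10(b).*

*Proof.* Make the same substitution in Theorem 8 and Corollary 10. ∎

### 4.3 The semidefinite case

The family $H+tJK$ with $K\ge0$ arises in passivity analysis. In [12] and [18, §4.3] it is treated for Jordan blocks of even size and one sign, with $K$ definite on the eigenspace. The next result needs none of these conditions. Its statements about eigenvalues and signs belong to the classical theory of [4, 9], and we follow the classical reduction to a Hermitian matrix function. The addition is the form of the Gram matrix.

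**Theorem 16.** *Let $H(t)=H+tJK$ with $K=K^*\ge0$, and let $\imath\alpha$ be an imaginary eigenvalue of $H$. Every finite positive order has the form $1/\rho$, and its leading coefficients have real $\rho$th powers.*

*If $\omega$ is a real leading coefficient, then all the eigenvalues $\imath(\alpha+\omega t^{1/\rho})+o(t^{1/\rho})$ are purely imaginary and semisimple. The basis $U_{\{\omega\}}$ of Theorem 9 can be chosen so that*
$$
U_{\{\omega\}}^*JU_{\{\omega\}}=\imath\operatorname{sign}(\omega)\operatorname{diag}_k\big(t^{k/\rho}I\big),
$$
*and every $k$ that occurs here satisfies $k\equiv\rho-1\pmod2$.*

*Proof.* Here $\Delta D=K$. Write $K=BB^*$ and $A_0=C-\alpha I$, and set
$$
\Psi(\zeta)=B^*(\zeta I-A_0)^{-1}\Delta^{-1}B .
$$
This function is Hermitian for real $\zeta\neq0$ near $0$. Apply Proposition 4(c) to $\zeta^m\Psi(\zeta)$. It gives analytic orthonormal eigenvectors $v_i(\zeta)$ of $\Psi$, with real meromorphic eigenvalues $\phi_i(\zeta)$. Then
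$$
\det(\zeta I-A_0-tD)=\det(\zeta I-A_0)\prod_i\big(1-t\phi_i(\zeta)\big).
$$

Small nonzero roots come only from those $\phi_i$ that have a pole, say $\phi_i=\gamma_i\zeta^{-\rho}(1+O(\zeta))$ with $\gamma_i\neq0$ real. By the implicit function theorem, such a factor has $\rho$ simple roots $\zeta=z(\mu+O(z))$, with $\mu^\rho=\gamma_i$. The root is real when $\mu$ is real. This proves the first assertion.

For each root $\zeta_i$ with leading coefficient $\omega$, put
$$
x_i=t(\zeta_iI-A_0)^{-1}\Delta^{-1}Bv_i(\zeta_i).
$$
Then $B^*x_i=v_i(\zeta_i)$, so $x_i$ is an eigenvector of $A_0+tD$. If $\zeta_i\ne\zeta_j$, then $x_j^*\Delta x_i=0$. If $\zeta_i=\zeta_j$, then
$$
x_j^*\Delta x_i=-t^2\,v_j^*\Psi'v_i .
$$
Differentiating $\Psi v_i=\phi_iv_i$ shows that this vanishes for $i\ne j$. For $i=j$ it equals
$$
-t^2\phi_i'(\zeta_i)=\frac\rho\omega\,z^{\rho-1}(1+O(z)).
$$

So the $x_i$ form a $\Delta$-orthogonal basis of $P_\omega\mathcal K^n$. Every nonzero $x$ in this space therefore satisfies $x^*\Delta x=z^k(c+O(z))$, with $c\,\omega>0$ and $k\equiv\rho-1\pmod2$. Apply this to constant combinations of the columns in one block of $U_{\{\omega\}}$. Each $F_k^*\Gamma_kF_k$ is then definite with the sign of $\omega$, and $k$ has the stated parity. Rescale the $F_k$ and use Corollary 10(a). ∎

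## 5 Conclusions

For analytic structure preserving perturbations of $\Delta$-Hermitian and Hamiltonian matrices, we have described the invariant subspace belonging to each finite positive order, with no condition on $W_1,\dots,W_m$. The block companion form of [18] persists in every layer. In the nongeneric case several Gram orders can occur together, each between $1-1/\rho$ and $1-q+\delta$, and a second type of Gram block appears when $\rho$ and $k$ are both even.

The results do not describe the eigenvalues that remain exactly at $\lambda$. Theorem 13 leaves the Jordan structure of $C$ free, and we have not determined which lists of layers are compatible with a prescribed one.

## References

[1] M. Akian, R. Bapat and S. Gaubert, Min-plus methods in eigenvalue perturbation theory and generalised Lidskii–Vishik–Ljusternik theorem, arXiv:math/0402090.

[2] Y. Chang, Y. Long and J. Wang, On bifurcation of eigenvalues along convex symplectic paths, arXiv:1710.07940.

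[3] I. Gohberg, P. Lancaster and L. Rodman, *Matrices and Indefinite Scalar Products*, Birkhäuser, 1983.

[4] I. Gohberg, P. Lancaster and L. Rodman, Perturbation of analytic Hermitian matrix functions, *Applicable Anal.* 20 (1985).

[5] R. Jacobowitz, Hermitian forms over local fields, *Amer. J. Math.* 84 (1962), 441–465.

[6] C.-P. Jeannerod, A reduced form for perturbed matrix polynomials, *Proc. ISSAC*, 2002.

[7] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[9] M. G. Krein and G. Ya. Lyubarskii, Analytic properties of the multipliers of periodic canonical differential systems of positive type, *Izv. Akad. Nauk SSSR Ser. Mat.* 26 (1962).

[10] V. B. Lidskii, Perturbation theory of non-conjugate operators, *USSR Comput. Math. Math. Phys.* 6 (1966), 73–85.

[11] Y. Ma and A. Edelman, Nongeneric eigenvalue perturbations of Jordan blocks, *Linear Algebra Appl.* 273 (1998), 45–63.

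[12] V. Mehrmann and H. Xu, Eigenstructure perturbations for a class of Hamiltonian matrices and solutions of related Riccati inequalities, arXiv:2311.14202.

[13] J. Moro, J. V. Burke and M. L. Overton, On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure, *SIAM J. Matrix Anal. Appl.* 18 (1997), 793–817.

[14] H. Schomerus, Eigenvalue sensitivity from eigenstate geometry near and beyond arbitrary-order exceptional points, arXiv:2307.06289.

[15] J.-P. Serre, *Local Fields*, Springer, 1979.

[16] K.-T. Wong, The eigenvalue problem $\lambda Tx+Sx$, *J. Differential Equations* 16 (1974), 270–280.

[17] H. Xu, Invariant subspace perturbation of a matrix with Jordan blocks, arXiv:2311.12219.

[18] H. Xu, Invariant subspace perturbations related to defective eigenvalues of $\Delta$-Hermitian and Hamiltonian matrices, arXiv preprint, September 2025.

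[19] Braiding-resolved exceptional points and phase rigidity, arXiv:2612.33012.
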